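# THE PRICE OF INSTANCE OPTIMALITY IN LLM ENSEMBLE SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The number of sampled tasks needed to identify the best of $M=\binom mk$ ensembles is known in the limit where the error probability $\delta$ vanishes and the instance stays fixed. This limit says little when $\log M$ exceeds $\log(1/\delta)$. We give guarantees for every instance and every $\delta\le 1/4$, measured against the true optimum $T$: the least expected cost of a correct rule that may be designed for that instance. A single rule, told nothing about the instance, uses at most
$$\Big(1+O\Big(\sqrt{\tfrac{\log M}{\log(1/\delta)}}+\tfrac{\log\log(eT)}{\log(1/\delta)}\Big)\Big)\,T$$
tasks in expectation, with universal constants. For all $k\le m/2$, no rule improves this ratio by more than a constant factor. The rule also attains the known asymptotic characteristic time, whereas the earlier rule attaining that time can lose a factor of order $\log M/\log(1/\delta)$. Among rules that remain correct when the task distribution drifts, the square-root term disappears and the same rule is instance-optimal up to the iterated logarithm. The main tool is a new instance-wise lower bound, which turns samples containing little pairwise evidence into alternative instances that fool every test.

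## 1 INTRODUCTION

Suppose five systems are to be chosen from 1,500 model and prompt configurations, with 95% confidence. There are about $6\times10^{13}$ ensembles, so $\log M\approx32$ while $\log(1/\delta)\approx3$. An analysis that keeps only the term proportional to $\log(1/\delta)$ discards the larger of these numbers. Yet charging $\log M$ on every instance is wasteful, since most ensembles may be clearly inferior or may succeed on nearly the same tasks.

Anonymous (2027, Theorem 3.3) settled the asymptotic problem under full-vector feedback. They defined an information gap $\Gamma(P)$, proved that every $\delta$-correct rule needs $\mathrm{kl}(1-\delta,\delta)/\Gamma(P)$ tasks in expectation, and matched this bound as $\delta\downarrow0$ with $P$, $m$ and $k$ fixed. This paper asks the corresponding question without the limit: *how close can one rule come to the best possible cost on every instance, at the confidence level actually requested?*

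**Our contributions.** We first prove an instance-wise lower bound at finite confidence (Section 3). If any test confirms the optimal ensemble from $r$ tasks, then plain pairwise comparisons supply evidence $\log(1/\delta)$ against every rival after $O\big(r(1+\sqrt{\log M/\log(1/\delta)})\big)$ tasks. If the test tolerates drift, $O(r)$ tasks suffice.

We then give a rule whose threshold has no $\log M$ term (Section 4). Our main result, Theorem 4.1, bounds its cost by the expression in the abstract and recovers the asymptotic optimality in Anonymous (2027, Theorem 3.3). It also shows that the rule is nearly instance-optimal among drift-tolerant rules.

Finally, we prove that the ratio is optimal up to a universal factor (Section 5). At constant confidence and polynomial sample sizes, the best possible ratio is therefore $\Theta(\sqrt{k\log(m/k)})$. The ratio of the earlier rule is $\Omega(k\log(m/k))$.

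**Related Work.**

*Statistical identification.* Characteristic times go back to Chernoff (1959) and were developed for bandits by Kaufmann et al. (2016) and Garivier & Kaufmann (2016). Degenne & Serré (2026) determine the first-order rate in much more general models. These rates concern a fixed instance as $\delta\downarrow0$. For unions of convex hypotheses, Goldenshluger et al. (2015) combine pairwise tests and obtain near-optimality up to a factor logarithmic in the number of hypotheses. We know of no earlier instance-wise guarantee for the present problem with ratio $o(\log M)$ at constant confidence.

*Instance optimality.* For independent Gaussian arms, Chen et al. (2017) compare one algorithm with the best algorithm designed for the instance up to relabeling. Yao et al. (2026), who also describe a concurrent proof by Aronow et al., show that a constant factor and an iterated-logarithm term suffice. Theorem 5.1 shows that the analogous statement fails for ensembles. The iterated-logarithm obstruction is due to Farrell (1964). Our square-root obstruction exploits the gap between identity testing and learning (Paninski, 2008; Diakonikolas et al., 2018).

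*Ensemble selection.* Neoh et al. (2026) introduced the sampled coverage model and proved worst-case and greedy query bounds. The exclusive information and its four-cell projection, which we use throughout, are from Anonymous (2027).

*Techniques.* Selecting a candidate and then verifying it is a standard device (Karnin, 2016), as are intersection–union tests (Berger, 1982) and martingale thresholds (Kaufmann & Koolen, 2021). Kim & Ramdas (2025) use sample splitting for inference on the best model. Our drift model follows Brandão et al. (2014). Conditioning on some coordinates to make others nearly independent is the idea behind correlation rounding and entropic de Finetti theorems (Raghavendra & Tan, 2012; Berta et al., 2023). Blanc & Valiant (2024) use it to replace adaptive contamination by oblivious contamination. Our new step is to apply it to a sample conditioned on its own hardest rival.

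## 2 PRELIMINARIES

**Ensembles.** Fix $1\le k<m$. Ensembles are the $k$-subsets of $[m]$, and there are $M=\binom mk$ of them. A task reveals a success vector $\mathbf x\in\{0,1\}^m$, and $U(\mathbf x,S)=\max_{i\in S}\mathbf x_i$. The coverage of $S$ under a distribution $Q$ is $v_Q(S)=\mathbb E_QU(X,S)$. An *instance* is a distribution $P$ for which $v_P$ has a unique maximizer $S^*=S^*(P)$. The other ensembles are its *rivals*.

Throughout, $0<\delta\le1/4$, logarithms are natural, and
$$L=\log(1/\delta),\qquad H=\log M,\qquad \Lambda(t)=\log\log(et)\quad(t\ge1).$$
The letters $c,C$ denote positive universal constants that may change from line to line. We write $D_{\rm KL}$ for relative entropy and $\mathrm{kl}$ for its Bernoulli version.

**Exclusive information.** For $x,y\ge0$, with $0\log0=0$, let
$$J(x,y)=\max_{0\le\lambda\le1}\{x\log(1+\lambda)+y\log(1-\lambda)\}.\tag{1}$$
This function is convex and positively homogeneous. The maximum is attained at $\lambda=(x-y)_+/(x+y)$, where $0/0=0$. Expanding at this $\lambda$ gives
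$$J(x,y)=(x+y)\sum_{i\ge1}\frac{\lambda^{2i}}{2i(2i-1)},\qquad \frac{(x-y)_+^2}{2(x+y)}\le J(x,y)\le\frac{(x-y)_+^2}{x+y}.\tag{2}$$
For $A\ne B$, set $I_Q(A,B)=J(x,y)$, where $x$ is the $Q$-probability that $A$ succeeds and $B$ fails, and $y$ is the probability of the reverse. Let $\Gamma=\Gamma(P)=\min_{B\ne S^*}I_P(S^*,B)$, which lies in $(0,\log2]$.

We use the following projection (Anonymous, 2027, Theorem 3.2). For every $Q$ and $A\ne B$, there is a distribution $Q'$ with
$$v_{Q'}(B)\ge v_{Q'}(A),\qquad D_{\rm KL}(Q\|Q')=I_Q(A,B).\tag{3}$$
It is $Q$ itself if $x\le y$. Otherwise it is obtained by giving both exclusive events mass $(x+y)/2$.

For a block of $n$ tasks with empirical distribution $\widehat P_n$, the *evidence* for $A$ is
$$G_n(A)=n\min_{B\ne A}I_{\widehat P_n}(A,B).$$
It is positive exactly when $A$ is the unique empirical maximizer. We abbreviate $G_n=G_n(S^*)$.

**Rules and benchmarks.** A rule may be randomized, and it samples $\tau\ge1$ tasks before returning an ensemble. It is *$\delta$-correct* if, on i.i.d. tasks from any instance, it stops almost surely and errs with probability at most $\delta$. The optimal cost on $P$ is
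$$T=T(P,\delta)=\inf\{\mathbb E_P\tau:\text{the rule is }\delta\text{-correct}\}.$$
The rule in this infimum may depend on $P$ but must be correct on all instances. The lower bound of Anonymous (2027, Theorem 3.3) and the inequality $\mathrm{kl}(1-\delta,\delta)\ge\log\frac1{2.4\delta}$ (Kaufmann et al., 2016) give
$$T\ge \mathrm{kl}(1-\delta,\delta)/\Gamma\ge\max\{L-1,\,L/3\}/\Gamma.\tag{4}$$

**Drifting tasks.** A *task process* is an arbitrary random sequence of success vectors. An ensemble $A$ is *dominated* if one fixed $B\ne A$ has strictly larger coverage than $A$ under the conditional law of each task given the past, almost surely. It is *weakly dominated* if equality is allowed. A $\delta$-correct rule is *robust* if, under every task process, it returns a dominated ensemble with probability at most $\delta$. Let $T_{\rm rob}=T_{\rm rob}(P,\delta)\ge T$ be the infimum of $\mathbb E_P\tau$ over robust rules. The cost is still measured on i.i.d. tasks from $P$.

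## 3 INFORMATION-THEORETIC LIMITS AT FINITE CONFIDENCE

This section bounds $T$ from below in terms of the finite-sample behavior of $G_n$. We first replace sequential rules by tests of fixed length (Section 3.1), and then compare any such test with pairwise evidence (Section 3.2).

### 3.1 From stopping rules to certificates

A *certificate of length $r$* for $(P,\delta)$ is a randomized test on $r$ tasks with two properties:

- It accepts with probability at least $5/8$ under $P$.
- It accepts with probability at most $\delta$ under every i.i.d. process in which $S^*(P)$ is weakly dominated.

It is *robust* if the second property holds for all task processes in which $S^*(P)$ is weakly dominated.

**Lemma 3.1.** *There is a certificate of length at most $17T$. Conversely, a certificate of length $r$ implies $T\le160r$. Both statements also hold for robust certificates and $T_{\rm rob}$.*

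*Proof sketch.* Truncating a rule gives a certificate, and repeating a certificate gives a rule. The full proof is in Appendix A.2.

### 3.2 Pairwise evidence competes with every certificate

A certificate can use any feature of the sample, including repeated success vectors and other interactions between tasks. The next theorem limits the advantage that such features can offer.

**Theorem 3.2.** *Suppose $(P,\delta)$ has a certificate of length $r$. Then, for every integer $n\ge100r\max\{1,\sqrt{H/L}\}$,*
$$\Pr_P\Big[G_n\le\frac{Ln}{100r}\Big]\le\exp\Big(-\frac n{32r}\Big).$$
*If the certificate is robust, this holds for every $n\ge100r$.*

*Proof sketch.* Suppose the evidence is small too often. Condition on this event and on the hardest rival. A block of $r$ tasks still looks like a sample from $P$ when the rival is hidden, so the certificate often accepts it. Given the rival, however, each task has a law close to one under which $S^*$ is weakly dominated. Naming the rival costs at most $H$ nats, and further conditioning makes the block i.i.d. up to roughly $r^2H/n^2$ nats. This is too little to account for the certificate's small error. The full proof is in Appendix A.3.

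To express this as a lower bound on cost, define the threshold and the *finite-sample characteristic time*
$$b(n)=L+4\log\big(L\log(en)\big)+7,\qquad N=\min\{n:\Pr_P[G_n\ge b(n)]\ge5/8\}.$$
The quantity $N$ depends only on the distribution of the pairwise disagreement counts.

**Corollary 3.3.** *Let $(T_0,\kappa)$ be either $(T,\sqrt{H/L})$ or $(T_{\rm rob},0)$. For a sufficiently large $C$,*
$$\Pr_P[G_n<b(n)]\le e^{-n/(544T_0)}\quad\text{whenever}\quad n\ge C\big(1+\kappa+\Lambda(T_0)/L\big)T_0.\tag{5}$$
*Moreover, $T_0/160\le N\le C(1+\kappa+\Lambda(T_0)/L)\,T_0$.*

The proof is in Appendix A.4. In particular, $N$ determines $T_{\rm rob}$ on every instance up to a factor $O(1+\Lambda(T_{\rm rob})/L)$.

## 4 NEARLY INSTANCE-OPTIMAL ENSEMBLE IDENTIFICATION

The following rule chooses a candidate on one part of the sample and verifies it on the rest. A wrong candidate is accepted only if it passes the comparison with one fixed better ensemble. No union bound over ensembles is therefore needed.

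**Algorithm 1** Select-and-Verify$(m,k,\delta)$

1. Set $\eta=\min\{1,\sqrt{H/L}\}$ and $n_1=1$.
2. For $j=1,2,\dots$:
   - Set $p_j=\lceil\eta n_j\rceil$ and $n_{j+1}=n_j+p_j$. Extend the sample to $n_{j+1}$ tasks in total.
   - Let $A$ maximize empirical coverage on the first $p_j$ tasks, with ties broken in a fixed order.
   - Compute $G_{n_j}(A)$ on the remaining $n_j$ tasks. If it is at least $b(n_j)$, return $A$.

**Theorem 4.1 (Main theorem).** *For all $1\le k<m$ and $\delta\le1/4$, Algorithm 1 is $\delta$-correct and robust. On every instance $P$,*
$$\mathbb E_P\tau\le\Big(1+C\sqrt{\frac HL}+C\,\frac{\Lambda(T)}L\Big)\,T,\tag{6}$$
$$\mathbb E_P\tau\le C\Big(1+\frac{\Lambda(T_{\rm rob})}L\Big)\,T_{\rm rob}.\tag{7}$$
*If $L\ge H$, then also*
$$\mathbb E_P\tau\le\frac{L+C\sqrt{HL}+C\Lambda(L/\Gamma)}{\Gamma}.\tag{8}$$
*In particular, $\mathbb E_P\tau/\log(1/\delta)\to1/\Gamma(P)$ as $\delta\downarrow0$.*

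*Proof sketch.* A supermartingale bound gives correctness. When $L<H$, Corollary 3.3 controls both selection and verification. When $L\ge H$, a Chernoff bound and (4) suffice. The full proof is in Appendix B.

The main content lies in the range $L<H$. There (6) cannot be derived by comparison with (4), because for $k\le m/2$ and large $H$ every rule needs $\Omega(H/\Gamma)$ tasks on some instance (Appendix C.4).

Taking $k=1$, and taking $P$ to be the candidates' outcome distribution on missed tasks, gives the same guarantees for the greedy step of Anonymous (2027, Theorem 4.1), counted in accepted tasks.

## 5 LIMITS OF INSTANCE-OPTIMAL ENSEMBLE SELECTION

We now show that the ratio in (6) has the right order. To exclude the possibility that the benchmark wins merely by knowing the models' names, we also consider
$$\overline T(P,\delta)=\inf_{\delta\text{-correct rules}}\ \max_\sigma\ \mathbb E_{\sigma P}\tau\ \ge\ T(P,\delta),$$
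where $\sigma$ ranges over relabelings of the models.

**Theorem 5.1.** *Let $1\le k\le m/2$, $\delta\le1/4$ and $t\ge(mL)^C$, for a sufficiently large $C$. Then*
$$\inf_{\delta\text{-correct rules}}\ \ \sup_{P:\,T(P,\delta)\le t}\ \frac{\mathbb E_P\tau}{T(P,\delta)}=\Theta\Big(1+\sqrt{\frac HL}+\frac{\Lambda(t)}L\Big),$$
*with universal constants. For $k\ge2$, the same holds with $\overline T$ in place of $T$.*

*Proof sketch.* The upper bound is (6). For the lower bound, an error-correcting code gives $e^{\Omega(H)}$ instances with different optima and only $O(H)$ informative task types. Learning which instance is present costs $\Omega(H/\varepsilon^2)$, while confirming a specified one costs $O((\sqrt{HL}+L)/\varepsilon^2)$. Varying $\varepsilon$ gives the iterated logarithm. The full proof is in Appendix C.

The same construction shows that a new rule was needed.

**Proposition 5.2.** *For $1\le k\le m/2$ and $\delta\le1/4$, there is an instance with $T\le Cm^4L$ on which the rule of Anonymous (2027, Theorem 3.3) has expected cost at least $c(1+H/L)\,T$.*

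The proof is in Appendix C.5.

## 6 CONCLUSIONS AND FUTURE WORK

For $k\le m/2$, we determined up to a universal factor how closely one rule can follow the optimal cost of ensemble identification at finite confidence. The square-root loss is unavoidable against all correct rules and vanishes against robust ones.

The constants are not optimized. Theorem 5.1 gives the order of the whole ratio, and does not determine how fast it approaches one when $L\gg H$. Like the earlier rule, Algorithm 1 optimizes over all ensembles and is not claimed to run in polynomial time. A natural next question is the optimal ratio when individual model evaluations are charged.

## A OMITTED PROOFS FOR SECTION 3

### A.1 Elementary bounds

We use two numerical inequalities:
$$\mathrm{kl}(\tfrac12,\delta)\ge L/10,\qquad b(xy)\le b(y)+4\log x\quad(x,y\ge1).\tag{9}$$
The first is equivalent to $\frac45L-\log(4(1-e^{-L}))\ge0$. This expression is positive at $L=\log4$ and increases thereafter. The second follows from $\log(exy)\le x\log(ey)$.

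**Lemma A.1.** *Under any task process in which $A$ is weakly dominated,*
$$\Pr[G_n(A)\ge b(n)]\le\frac{\delta}{50L\log^2(en)}.$$

*Proof.* Let $B$ weakly dominate $A$. Put $Z_t=U(X_t,A)-U(X_t,B)$ and $\psi(\lambda)=\sum_{t\le n}\log(1+\lambda Z_t)$. Each $Z_t$ has nonpositive conditional mean, so $\mathbb Ee^{\psi(\lambda)}\le1$ for $\lambda\in[0,1]$.

Write $\beta=b(n)$, and consider the grid $\lambda_i=e^{-i/\beta}$ for $0\le i\le\lceil\beta\log n\rceil$. If $G_n(A)\ge\beta$, then by (1) the maximum of $\psi$ is at least $\beta$. The exclusive counts are integers, so the maximizer $\widehat\lambda$ lies in $[1/n,1]$. Some $\lambda_i$ lies in $[e^{-1/\beta}\widehat\lambda,\widehat\lambda]$. Concavity and $\psi(0)=0$ then give $\psi(\lambda_i)\ge e^{-1/\beta}\beta\ge\beta-1$.

By Markov's inequality and a union bound, the probability is at most $(\beta\log n+2)e^{1-\beta}$. With $y=\log(en)$, we have $\beta\log n+2\le\beta y\le8Ly^2$ and $e^{1-\beta}=\delta e^{-6}(Ly)^{-4}$. The claim follows from $8e^{-6}<1/50$ and $L\ge1$. □

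**Lemma A.2.** *For $0\le\beta\le n\Gamma$,*
$$\Pr_P[G_n\le\beta]\le M\exp\Big(-\frac{(n\Gamma-\beta)^2}{4n\Gamma}\Big).$$

*Proof.* Fix a rival $B$, with exclusive probabilities $x>y$. Put $s=x+y$, $\lambda=(x-y)/s$ and $Z=U(X,S^*)-U(X,B)$. For $\theta\in[0,1/2]$,
$$\mathbb E(1+\lambda Z)^{-\theta}=1-s+\frac s2\big[(1+\lambda)^{1-\theta}+(1-\lambda)^{1-\theta}\big]=1+s\sum_{i\ge1}\binom{1-\theta}{2i}\lambda^{2i}.$$
The coefficients satisfy
$$-\binom{1-\theta}{2i}=\frac{\theta(1-\theta)}{(2i)!}\prod_{l=1}^{2i-2}(l+\theta)\ge\frac{\theta(1-\theta)}{2i(2i-1)}.$$
By (2), the expectation is at most $1-\theta(1-\theta)J(x,y)\le e^{-\theta(1-\theta)\Gamma}$.

By (1), $nI_{\widehat P_n}(S^*,B)\ge\sum_t\log(1+\lambda Z_t)$. The probability that this is at most $\beta$ is therefore at most $e^{\theta\beta-\theta(1-\theta)n\Gamma}$. Take $\theta=(n\Gamma-\beta)/(2n\Gamma)$ and sum over rivals. □

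### A.2 Proof of Lemma 3.1

Appendix B.1 shows, using only Appendix A.1, that Algorithm 1 is $\delta$-correct and robust and has finite expected cost. Thus $1\le T\le T_{\rm rob}<\infty$.

For an ensemble $B$, let $R_B$ be the uniform distribution on the unit vectors $e_i$ with $i\in B$. Its unique optimal ensemble is $B$.

**From rules to certificates.** Take a $\delta$-correct rule with $\mathbb E_P\tau\le2T$, and put $r=\lceil16T\rceil\le17T$. Accept if the rule returns $S^*(P)$ within $r$ tasks. Under $P$ this has probability at least $1-\frac14-\frac18=\frac58$.

Suppose $S^*(P)$ is weakly dominated under i.i.d. sampling from $Q$. Then $v_Q$ has a maximizer $B\ne S^*(P)$. For $\zeta\in(0,1)$, this $B$ is the unique optimum of $(1-\zeta)Q+\zeta R_B$, so the test accepts there with probability at most $\delta$. Letting $\zeta\downarrow0$ gives the same bound under $Q$.

For the robust statement, truncate a robust rule in the same way. Consider a process in which $B$ weakly dominates $S^*(P)$, and define its conditional law to be $R_B$ after histories of probability zero. Mixing every conditional law with $R_B$, with weight $\zeta$, makes the domination strict. The acceptance probability involves finitely many histories and is continuous in $\zeta$, so we may again let $\zeta\downarrow0$.

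**From certificates to rules.** We use the standard method of repetition with a fallback (see, e.g., Yao et al., 2026). In round $j=1,2,\dots$, apply the certificate to $40j$ fresh blocks, and return $S^*(P)$ if at least half accept.

If $S^*(P)$ is dominated, each block accepts with conditional probability at most $\delta$. This holds for i.i.d. processes, and for all processes if the certificate is robust. By the Chernoff bound and (9), round $j$ then returns with probability at most $e^{-40j\,\mathrm{kl}(1/2,\delta)}\le\delta^{4j}$. These probabilities sum to at most $\delta/2$.

Run Algorithm 1 at level $\delta/2$ on the same tasks, and return the first answer produced. The combined rule is $\delta$-correct, and it is robust if the certificate is. Under $P$, Hoeffding's inequality shows that each round returns with probability at least $1-e^{-5/4}>0.7$. The expected cost is at most $\sum_j40jr\,2^{1-j}=160r$. □

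### A.3 Proof of Theorem 3.2

Put $\beta=Ln/(100r)$ and $F=\{G_n\le\beta\}$. Suppose for a contradiction that
$$D:=\log\frac1{\Pr_P[F]}<\frac n{32r}.$$
Let $\nu$ be the law of $X_1,\dots,X_n$ conditioned on $F$. Expectations in this proof are under $\nu$. Let $B$ be the first rival, in a fixed order, that attains the minimum defining $G_n$. Both $F$ and $B$ depend only on the multiset of observations. Hence the observations are exchangeable under $\nu$, also conditionally on $B$.

For $0\le t<n$, let $V_t=(B,X_1,\dots,X_t)$, let $Q_t$ be the conditional law of $X_{t+1}$ given $V_t$, and put
$$a_t=\mathbb E\,D_{\rm KL}(Q_t\|P).$$
By exchangeability, each of $X_{t+1},\dots,X_n$ has conditional law $Q_t$ given $V_t$. Thus $\mathbb E[Q_{t+1}\mid V_t]=Q_t$, and convexity shows that $a_t$ is nondecreasing.

The law $\nu(\cdot\mid B=S)$ is $P^n$ conditioned on an event of probability $e^{-D}\nu(B=S)$. The chain rule therefore gives
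$$\sum_{t<n}a_t=D+\sum_S\nu(B=S)\log\frac1{\nu(B=S)}\le D+H.\tag{10}$$

**Step 1: the certificate still accepts.** Apply the same argument without conditioning on $B$. The $n$ terms in the chain rule for $D_{\rm KL}(\nu\|P^n)=D$ are nondecreasing, so the first $r$ sum to at most $rD/n<1/32$. By exchangeability and Pinsker's inequality, the law under $\nu$ of any fixed block of $r$ observations is within total variation $1/8$ of $P^r$. The certificate accepts that block with probability at least $1/2$.

**Step 2: each $Q_t$ is close to an alternative.** We claim that
$$\mathbb E\,I_{Q_t}(S^*,B)\le\frac{2(\beta+1)}n\qquad(t\le n/2).\tag{11}$$
Let $(x,y)$ be the exclusive counts of $(S^*,B)$ in the whole sample, and let $(x',y')$ be those in the last $n-t$ observations. The exclusive probabilities under $Q_t$ are $\mathbb E[(x',y')\mid V_t]/(n-t)$. By convexity and homogeneity of $J$,
$$\mathbb E\,I_{Q_t}(S^*,B)\le\frac{\mathbb E\,J(x',y')}{n-t}.$$

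Now condition on the multiset of observations. This fixes $B$, $x$ and $y$, with $J(x,y)\le\beta$, and the order of the observations is uniformly random. Put $\mu=(x-y)/(x+y)$ and $s=x'+y'$. Given $s$, the difference $x'-y'$ is a sum of $s$ draws without replacement from a $\pm1$ population with mean $\mu$. It has mean $s\mu$ and variance at most $s$, so
$$\mathbb E[(x'-y')_+^2\mid s]\le s^2\mu_+^2+s.$$
For $\mu<0$, this uses $(x'-y')_+\le|x'-y'-s\mu|$.

Since $\mathbb Es=(x+y)(n-t)/n$, the two bounds in (2) give, still conditionally on the multiset,
$$\mathbb E\,J(x',y')\le\frac{n-t}n(x+y)\mu_+^2+1\le\frac{n-t}n\,2\beta+1.$$
Dividing by $n-t\ge n/2$ proves (11).

Let $Q'_t$ be the projection (3) of $Q_t$ for the pair $(S^*,B)$. It is a function of $V_t$ and satisfies $v_{Q'_t}(B)\ge v_{Q'_t}(S^*)$. Since $n\ge100r$, (11) yields
$$r\,\mathbb E\,D_{\rm KL}(Q_t\|Q'_t)\le\frac{L+1}{50}\qquad(t\le n/2).\tag{12}$$

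**Step 3: robust certificates.** Draw $B$ from its law under $\nu$. Then generate tasks using the conditional laws $Q'_0,\dots,Q'_{r-1}$. Use $R_B$ at later times and after histories of $\nu$-probability zero. For each value of $B$, this is a process in which $S^*$ is weakly dominated. A robust certificate thus accepts the first $r$ tasks with probability at most $\delta$.

Compare this law of $(B,X_1,\dots,X_r)$ with the law under $\nu$. Step 1, (9), data processing and the chain rule give
$$\frac L{10}\le\mathrm{kl}(\tfrac12,\delta)\le\sum_{t<r}\mathbb E\,D_{\rm KL}(Q_t\|Q'_t)\le\frac{L+1}{50}.$$
This is false because $L>1$, which proves the robust statement.

**Step 4: general certificates.** The alternatives must now be i.i.d. Let $q=\lfloor n/(2r)\rfloor\ge n/(4r)$. Monotonicity and (10) give $a_{qr}\le2(D+H)/n$. By telescoping, some $t\in\{0,r,\dots,(q-1)r\}$ satisfies
$$a_{t+r}-a_t\le\frac{8r(D+H)}{n^2}.\tag{13}$$

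Fix this $t$, and let $W$ be the conditional law of $(X_{t+1},\dots,X_{t+r})$ given $V_t$. All $r$ marginals of $W$ equal $Q_t$. Consequently,
$$D_{\rm KL}(W\|(Q'_t)^r)=D_{\rm KL}(W\|P^r)-rD_{\rm KL}(Q_t\|P)+rD_{\rm KL}(Q_t\|Q'_t).$$
By the chain rule, the first term on the right has expectation $a_t+\dots+a_{t+r-1}\le ra_{t+r}$. Using (12), (13), $D<n/(32r)$ and the assumed lower bound on $n$, we obtain
$$\mathbb E\,D_{\rm KL}(W\|(Q'_t)^r)\le\frac{8r^2(D+H)}{n^2}+\frac{L+1}{50}\le\frac1{400}+\frac{8L}{10^4}+\frac{L+1}{50}<\frac L{10}.$$

For every value of $V_t$, the certificate accepts under $(Q'_t)^r$ with probability at most $\delta$. By Step 1, its acceptance probability under $W$, averaged over $V_t$, is at least $1/2$. Data processing for the joint law of $V_t$ and the block shows that the left side is at least $\mathrm{kl}(1/2,\delta)\ge L/10$. This is a contradiction. □

### A.4 Proof of Corollary 3.3

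By Lemma 3.1 there is a certificate of length $r\le17T_0$, which is robust in the second case. Put $x=n/T_0$. If $x\ge C(1+\kappa+\Lambda(T_0)/L)$ with $C$ large, then Theorem 3.2 applies, and (9) gives
$$b(n)\le12L+4\Lambda(T_0)+4\log x\le\frac{Lx}{1700}\le\frac{Ln}{100r}.$$
Since $32\cdot17=544$, this proves (5). For large $C$ the probability in (5) is at most $3/8$, which gives the upper bound on $N$.

By Lemma A.1, the test $\{G_N\ge b(N)\}$ is a robust certificate. Lemma 3.1 then gives $T\le T_{\rm rob}\le160N$. □

## B OMITTED PROOFS FOR SECTION 4

### B.1 Correctness and termination

Consider any task process, and condition on the first $p_j$ tasks. This fixes the candidate at stage $j$. If the candidate is dominated, it remains dominated in the conditioned process. Lemma A.1 thus bounds the probability of returning a dominated ensemble at stage $j$ by $\delta/(50L\log^2(en_j))$.

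Since $n_j\ge(1+\eta)^{j-1}$, we have $\log(en_j)\ge j\eta\log2$. Also $L\eta^2=\min\{L,H\}\ge\log2$. The total error probability is at most
$$\frac{\delta}{50(\log2)^3}\sum_{j\ge1}j^{-2}<\delta.$$

On an instance $P$, every rival is dominated, and
$$\Pr_P[\tau>n_{j+1}]\le f_j:=\Pr_P[G_{p_j}=0]+\Pr_P[G_{n_j}<b(n_j)].$$
By Lemma A.2 and $b(n)=o(n)$, the numbers $f_j$ eventually decay exponentially in $n_j$. As $n_{j+1}\le2n_j$, the expected cost is finite. The rule is therefore $\delta$-correct and robust.

### B.2 Expected stopping time

**Summing over stages.** Suppose $\bar n,\sigma>0$ are such that $f_j\le2e^{-(n_j-\bar n)/\sigma}$ whenever $n_j\ge\bar n$. We claim that
$$\mathbb E_P\tau\le(1+7\eta)\bar n+7+8\sigma.\tag{14}$$
Let $j_0$ be the first stage with $n_{j_0}\ge\bar n$. From $n_{j+1}\le(1+\eta)n_j+1$ we get $n_{j_0+2}\le(1+\eta)^3\bar n+7\le(1+7\eta)\bar n+7$.

From $n_{j+1}\le2n_j$ we get $p_{j+1}\le4p_{j-1}=4(n_j-n_{j-1})$. Therefore
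$$\mathbb E_P\tau\le n_{j_0+2}+\sum_{j>j_0}p_{j+1}f_j\le n_{j_0+2}+8\int_{\bar n}^\infty e^{-(x-\bar n)/\sigma}\,dx,$$
which proves (14).

**The case $L<H$.** Here $\eta=1$ and $p_j=n_j$, so $f_j\le2\Pr_P[G_{n_j}<b(n_j)]$. By (5), we may apply (14) with $\bar n=C(1+\kappa+\Lambda(T_0)/L)T_0$ and $\sigma=544T_0$. The two choices of $(T_0,\kappa)$ give (6) and (7). For (6), constant terms are absorbed using $\sqrt{H/L}>1$.

**The case $L\ge H$.** Put $w=\sqrt{HL}=\eta L$ and $u_0=C_1(w+\Lambda(L/\Gamma))$, where $C_1\ge64$ is a large universal constant. Note that $1+\log L\le Cw$, because $H\ge\log2$.

Consider a stage with $n_j\Gamma=L+u$ and $u\ge u_0$. By (9), for $C_1$ large enough,
$$b(n_j)\le L+4\log L+4\Lambda(L/\Gamma)+7+4\log(1+u/L)\le L+u/2.$$
Since $u\ge w$, we have $u/(L+u)\ge\eta/2$. Lemma A.2 gives
$$f_j\le Me^{-\eta(L+u)/4}+Me^{-u^2/(16(L+u))}\le2e^{H-\eta u/32}\le2e^{-\eta u/64},$$
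where the last step uses $\eta u\ge C_1\eta w=C_1H$.

Apply (14) with $\bar n=(L+u_0)/\Gamma$ and $\sigma=64/(\eta\Gamma)$. Since $\eta L=w$, $1/\eta=w/H$ and $\Gamma\le\log2$, this proves (8).

By (4), we have $L/\Gamma\le T+1/\Gamma$ and $1/\Gamma\le3T/L$. The latter also gives $\Lambda(L/\Gamma)\le\Lambda(T)+\log3$. Substituting these into (8) proves (6). Then (7) follows from $H\le L$ and $T\le T_{\rm rob}$. Finally, (4) and (8) give the limit as $\delta\downarrow0$. This completes the proof of Theorem 4.1. □

## C OMITTED PROOFS FOR SECTION 5

We use two published results.

**Identity testing** (Diakonikolas et al., 2018, Theorem 2 of the arXiv version). For a known distribution $p$ on $s$ points, there is a test using $O((\sqrt{sL}+L)/\gamma^2)$ i.i.d. samples that accepts under $p$ with probability at least $1-\delta$. It accepts with probability at most $\delta$ under every distribution at total variation distance at least $\gamma$ from $p$.

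**Sparse codes** (Gallager, 1963). There is $\rho>0$ such that, for all large $k$ divisible by 6, some binary linear code of length $k$ is defined by $k/2$ parity checks of weight 6 and has minimum distance at least $\rho k$.

For other large $k$, fix up to five extra coordinates to zero. For small $k$, take all of $\{0,1\}^k$. After decreasing $\rho$, we obtain for every $k\ge1$ a code with dimension and minimum distance at least $\rho k$, defined by at most $k$ checks of weight at most 6.

### C.1 The instances

Choose an integer $u\ge1$ with $2^uk\le m$. Choose a binary linear code $\mathcal K$ of length $k$ with at least two words and minimum distance at least $\rho k$, defined by at most $k$ checks of weight at most 6.

Also choose words $w_a\in\{0,1\}^{8u}$, for $a\in\{0,1\}^u$, at pairwise Hamming distance at least $2u$. Greedy choice succeeds because, by Hoeffding's inequality, a ball of radius $2u$ contains at most an $e^{-u}$ fraction of all words.

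Label $2^uk$ of the models by pairs $(i,a)\in[k]\times\{0,1\}^u$, and call $i$ the model's group. A *code ensemble* is a set $\{(i,a_i):i\in[k]\}$ such that $(a_1(h),\dots,a_k(h))\in\mathcal K$ for every $h\in[u]$. The family $\mathcal F$ of code ensembles has size $|\mathcal K|^u$. Put $d=8uk$, so that $d\le4m$. There are three kinds of task.

- **Signal tasks.** For each $(i,l,s)\in[k]\times[8u]\times\{0,1\}$, one task is solved exactly by the models $(i,a)$ with $w_a(l)=s$. Every ensemble covers at most $d$ of these $2d$ tasks, and a code ensemble covers exactly $d$. For distinct $A,B\in\mathcal F$, at least $2u\rho k=\rho d/4$ of them are covered by $A$ and missed by $B$.

- **Guard tasks.** For each group, one task is solved exactly by that group. For each $h\in[u]$, each check with support $W$, and each odd-parity pattern $z\in\{0,1\}^W$, one task is solved exactly by the models $(i,a)$ with $i\in W$ and $a(h)\ne z_i$. There are $g\le k+32uk\le5d$ guards. An ensemble covers them all if and only if it lies in $\mathcal F$.

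- **Marker tasks.** If $k\ge2$, marker $i\in[m]$ is solved by every model except model $i$. If $k=1$, there is one marker, solved by all models. Every ensemble covers every marker.

For $A\in\mathcal F$ and $0<\varepsilon\le m^{-2}$, define $P_{A,\varepsilon}$ by giving each kind of task total mass $1/3$. A signal task has mass $(1+\varepsilon)/(6d)$ if $A$ covers it, and $(1-\varepsilon)/(6d)$ otherwise. Guards have equal masses, and marker $i$ has mass proportional to $i$. Tasks with the same success vector are merged. Let $P_0$ be the distribution obtained at $\varepsilon=0$, which does not depend on $A$.

No ensemble covers more signal mass than $A$. The coverage gaps under $P_{A,\varepsilon}$ therefore satisfy
$$v(A)-v(B)\ge\begin{cases}\rho\varepsilon/12,&B\in\mathcal F\setminus\{A\},\\ 1/(3g)\ge1/(60m),&B\notin\mathcal F.\end{cases}\tag{15}$$
Thus $A$ is the unique optimum, and all gaps are at least $c\varepsilon$. Bounding relative entropy by the $\chi^2$ divergence before merging tasks gives
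$$D_{\rm KL}(P_{A,\varepsilon}\|P_0)\le\varepsilon^2/3,\qquad D_{\rm KL}(P_{A,\varepsilon}\|P_{B,\varepsilon})\le2\varepsilon^2\quad(B\in\mathcal F).\tag{16}$$

### C.2 Confirming a specified instance

**Lemma C.1.** *We have $T(P_{A,\varepsilon},\delta)\le C(\sqrt{dL}+L)/\varepsilon^2$. If $|\mathcal F|=2$, then $T(P_{A,\varepsilon},\delta)\le CL/\varepsilon^2$. For $k\ge2$, both bounds also hold for $\overline T$.*

*Proof.* Write $P=P_{A,\varepsilon}$. By Lemma 3.1, the bounds on $T$ follow once we construct certificates of the stated lengths.

**The general bound.** Partition $\{0,1\}^m$ into $O(d)$ cells: one for each signal or guard vector, one for the remaining marker vectors, and one for everything else. For each rival $B$, the function $U(\cdot,A)-U(\cdot,B)$ is constant on every cell except the last, which has $P$-mass zero.

Replace the function by $-1$ on that cell. This leaves its $P$-mean unchanged and cannot increase any other mean. Hence, if $v_Q(B)\ge v_Q(A)$, then by (15) the cell distributions of $P$ and $Q$ are at total variation distance at least $c\varepsilon$. The identity test on the cells is the required certificate.

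**Two code ensembles.** Take $n=\lceil CL/\varepsilon^2\rceil$ tasks. Accept if the empirical gap between $A$ and each rival $B$ is at least $\Delta_B/2$, where $\Delta_B=v_P(A)-v_P(B)$.

If $B$ weakly dominates $A$ under i.i.d. sampling, Hoeffding's inequality bounds the acceptance probability by $e^{-n\Delta_B^2/8}\le\delta$. Under $P$, the rejection probability is at most
$$\sum_{B\ne A}e^{-n\Delta_B^2/8}\le e^{-cn\varepsilon^2}+2^me^{-cn/m^2}\le\frac38.$$
Here we used (15) and $n\ge Cm^4$, with $C$ large.

**Unknown labels.** Let $k\ge2$, so that $m\ge4$. Marker vectors have $m-1$ ones, while signal and guard vectors have at most $m/2$. Marker masses differ pairwise by at least $1/(2m^2)$.

The empirical distribution of $64m^4$ tasks has expected squared Euclidean error at most $1/(64m^4)$. With probability at least $3/4$, the error is therefore less than $1/(4m^2)$. Sorting the marker frequencies then recovers the labels.

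Begin each round of the rule in Appendix A.2 with such a fresh sample. In that round, use the certificate and the answer for the estimated relabeling of $P$. The error bound holds whatever the estimate is. On every relabeling of $P$, each round returns with probability at least $\frac34\cdot0.7>\frac12$. The extra expected cost is $O(m^4)=O(\varepsilon^{-2})$. □

### C.3 Learning an unspecified instance

The next lemma combines Fano's method with the disjoint stopping events used in iterated-logarithm lower bounds (Farrell, 1964; Chen et al., 2017).

**Lemma C.2.** *Let $Y\ge1$ be an integer with $K:=\log(Y|\mathcal F|)\ge4$, and put $\varepsilon_j=m^{-2}K^{-(j-1)/2}$ for $j\in[Y]$. For every $\delta$-correct rule, there are $A\in\mathcal F$ and $j\in[Y]$ such that its expected cost on $P_{A,\varepsilon_j}$ is at least $K/(512\varepsilon_j^2)$.*

*Proof.* Suppose not. Put $t_0=0$ and $t_j=K/(64\varepsilon_j^2)$. Let $E_{A,j}$ be the event that the rule returns $A$ and $t_{j-1}<\tau\le t_j$.

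Under $P_{A,\varepsilon_j}$, correctness and Markov's inequality show that the rule returns $A$ by time $t_j$ with probability at least $5/8$.

Choose $B\in\mathcal F\setminus\{A\}$. We have $t_{j-1}\varepsilon_j^2\le1/64$. By (16), Pinsker's inequality and the triangle inequality through $P_0$, the laws of the first $\lfloor t_{j-1}\rfloor$ tasks under $P_{A,\varepsilon_j}$ and $P_{B,\varepsilon_j}$ are within total variation $1/8$. Returning $A$ is an error under the latter. So under $P_{A,\varepsilon_j}$, the rule returns $A$ by time $t_{j-1}$ with probability at most $3/8$. It follows that $E_{A,j}$ has probability at least $1/4$ under $P_{A,\varepsilon_j}$.

The $e^K$ events $E_{A,j}$ are disjoint, so one of them has probability at most $e^{-K}$ under $P_0$. It is determined by the first $\lfloor t_j\rfloor$ tasks and the rule's random seed. Data processing, (16) and the inequality $\mathrm{kl}(p,q)\ge p\log(1/q)-\log2$ give
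$$\frac K{192}=\frac{t_j\varepsilon_j^2}3\ge\frac K4-\log2.$$
This is false for $K\ge4$. □

### C.4 Proof of Theorem 5.1

The upper bound follows from (6). It also holds for $\overline T$, because the right side of (6) increases with $T$.

For the lower bound, it suffices to treat the three terms separately. The repetition code $\{0^k,1^k\}$, defined by $k-1$ checks of weight 2, is allowed in Appendix C.1 with $u=1$. By Lemma C.1, the supremum is therefore over a nonempty set. It is at least 1 by the definition of the benchmark; for $\overline T$, take the worst relabeling. We may thus assume, when treating either other term, that it exceeds a large universal constant.

**The square-root term.** Take $u=\lfloor\log_2(m/k)\rfloor$ and a code $\mathcal K$ of dimension at least $\rho k$. The bounds $(m/k)^k\le M\le(em/k)^k$ give $uk\log2\le H\le3uk$. Hence $d\le12H$ and $\log|\mathcal F|\ge cH\ge4$.

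Apply Lemma C.2 with $Y=1$. It gives an instance with $\varepsilon=m^{-2}$ on which the rule costs at least $cH/\varepsilon^2$. Since $H\ge L$, Lemma C.1 bounds the benchmark there by $C\sqrt{HL}/\varepsilon^2$, which is at most $t$. The ratio is at least $c\sqrt{H/L}$.

On this instance, (2) and (15) give $\Gamma\ge c\varepsilon^2$. The rule's cost is therefore also at least $cH/\Gamma$, as stated after Theorem 4.1. This observation needs only that $H$ is large.

**The iterated-logarithm term.** Take $u=1$ and the repetition code, so that $|\mathcal F|=2$. Let $Y=\lceil\sqrt{\log t}\,\rceil$. Since $t$ is large, $K=\log(2Y)$ satisfies $K\ge\max\{4,c\Lambda(t)\}$ and $K^{Y-1}\le\sqrt t$.

Lemma C.2 gives an instance on which the rule costs at least $cK/\varepsilon_j^2$. By Lemma C.1, the benchmark there is at most $CL/\varepsilon_j^2\le CLm^4\sqrt t\le t$. The ratio is at least $c\Lambda(t)/L$. □

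### C.5 Proof of Proposition 5.2

The rule of Anonymous (2027) returns the empirical maximizer $\widehat S_n$ at the first $n$ for which
$$G_n(\widehat S_n)\ge\log\frac{\pi^2n^2(M-1)(n+1)^4}{6\delta}.$$
Their Appendix B.4 shows that $\Pr[G_n(A)\ge\beta]\le(n+1)^4e^{-\beta}$ for each fixed suboptimal $A$. Summing over $n$, the rule returns any specified suboptimal ensemble with probability at most $\delta/(M-1)$.

Take $u=1$, the repetition code, $\mathcal F=\{A,B\}$ and $\varepsilon=m^{-2}$. Apply the sequential change-of-measure inequality (Anonymous, 2027, Lemma B.2) to the event of returning $A$, under $P_{A,\varepsilon}$ and $P_{B,\varepsilon}$. With (16), it gives
$$2\varepsilon^2\,\mathbb E_{P_{A,\varepsilon}}\tau\ge\mathrm{kl}\Big(1-\delta,\frac\delta{M-1}\Big)\ge\frac34\log\frac{M-1}\delta-\log2\ge\frac{H+L}8.$$
Lemma C.1 gives $T(P_{A,\varepsilon},\delta)\le CL/\varepsilon^2=Cm^4L$, and the proposition follows. □
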